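# Edge Paths in Combinatorial Linear Programs: Subtours, Directed Cuts, and Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

An oracle lets a simplex algorithm move on a polytope with exponentially many facets, but it does not guarantee that a short route to the optimum exists. We prove that the subtour polytope of the traveling salesman problem on $n$ cities has diameter $n^{O(\log n)}$. For any objective, an optimal vertex can be reached by a path of this length that never falls below its starting value, although the path need not be monotone. The bound on such paths can be made polynomial if and only if every pointed rational polyhedron has diameter polynomial in its encoding length. The proof bounds the diameter of an arbitrary polytope in terms of the number of constraints that are nearly active at a single vertex. In contrast, two other polynomially solvable relaxations admit no polynomial pivot rule. In the worst case, every primal simplex algorithm needs $2^{n^{\Omega(1)}}$ pivots on the directed cut relaxation of strong connectivity, and $n^{\Omega(\log n)}$ pivots on the cycle relaxation of maximum cut.

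## 1 Introduction

Many important linear programs have too many constraints to be listed. Boyd (1991) observed that the simplex algorithm can be run on them whenever an oracle reports how far one may move in a given direction. His examples included the subtour polytope, studied by Boyd and Pulleyblank (1990), and the cycle inequalities of the maximum cut problem. He gave procedures that resolve degeneracy finitely, whichever blocking constraint the oracle returns. These programs are solvable in polynomial time by cutting plane methods (Grötschel, Lovász, and Schrijver, 1988; Dadush, Végh, and Zambelli, 2026). It is therefore natural to ask whether moving along their edges can also be efficient.

Much is now known about degenerate pivots (Kukharenko and Sanità, 2023) and about pivoting on 0/1 polytopes (Sanità, 2026). For fractional relaxations, however, the first question is whether short edge paths exist at all. The bound of Kalai and Kleitman (1992), sharpened by Todd (2014), is quasi-polynomial in the number of facets and hence exponential here. Even the polynomial Hirsch conjecture, applied directly, gives an exponential bound.

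Other known results do not help. Bounds based on subdeterminants or curvature (Bonifas et al., 2014; Dadush and Hähnle, 2016) require good conditioning, which the subtour polytope lacks. The convex hull of the tours has diameter at most four (Rispoli and Cosares, 1998), but this says nothing about its relaxation. We know of no earlier subexponential bound on the diameter of the subtour polytope. Recent lower bounds concern lattice polytopes (Black, 2026) or a restricted class of paths (Black and Xue, 2026), rather than these relaxations.

In this paper we establish four results.

1. Suppose the slacks of a polytope in $\mathbb R^d$ are scaled to lie in $[0,1]$, and at most $M$ of them are at most $\rho$ at any vertex. Then its diameter is bounded by a polynomial in $d$ and $1/\rho$ times the largest diameter of a polyhedron in $\mathbb R^d$ with $M+1$ constraints (Theorem 2).

2. On the subtour polytope, an optimal vertex can be reached in $n^{O(\log n)}$ edges without falling below the starting objective value. This remains true on every face, and after adding side constraints of polynomial encoding length (Theorem 3).

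3. A polynomial bound for such paths on the subtour polytope is equivalent to the weakly polynomial Hirsch conjecture for all pointed rational polyhedra (Theorem 5).

4. The directed cut relaxation and the cycle relaxation have two-dimensional faces with superpolynomially many vertices. No pivot rule and no oracle make the primal simplex algorithm polynomial on them (Theorems 6 and 7).

The paths in the second result come from an algorithm that temporarily shifts the objective. They may therefore contain edges along which the original objective decreases. We do not prove a bound for strictly monotone paths.

## 2 Background

We consider a linear program

$$(P)\qquad \max\ cx\quad\text{s.t.}\quad Ax\le b,$$

whose feasible region $P\subseteq\mathbb R^d$ is nonempty and bounded. It need not be full dimensional. The slack of row $i$ is $s_i(x)=b_i-a^ix$. As in Boyd (1991), movement is carried out by an oracle.

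**Problem STEP:** Given $\bar x\in P$ and a direction $u\ne0$, find the last point of $P$ on the ray from $\bar x$ along $u$, and a row that is violated beyond that point.

Call an edge path *safe* for an objective if none of its vertices has a smaller objective value than its first vertex. The *reach* $r(P)$ is the least number $r$ such that, for every objective and every starting vertex, some safe path of at most $r$ edges ends at an optimal vertex.

Three observations will be used repeatedly.

- The diameter of $P$ is at most $r(P)$, since every vertex is the unique optimum of some objective.
- A primal simplex algorithm traces a safe path. For some objective and starting vertex, it therefore needs at least $r(P)$ nondegenerate pivots, whatever its rule.
- Every face $F$ satisfies $r(F)\le r(P)$. To see this, add to the objective a large multiple of a linear function exposing $F$. A safe path starting in $F$ then cannot leave it.

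If the vertices of $P$ have polynomial encoding length, any objective may be replaced by an integer objective of polynomial length that orders the vertices in the same way, including ties. Such objectives are the solutions of a feasible system of conditions $c(v-w)=0$ and $c(v-w)\ge1$, and this system has a solution of polynomial length (Schrijver, 1986, Chapter 10).

Let $\Delta(d,m)$ be the largest diameter of a pointed polyhedron defined by at most $m$ inequalities in $\mathbb R^d$. Kalai and Kleitman (1992) proved

$$\Delta(d,m)\le m^{\log_2d+2}.\tag{1}$$

The polynomial Hirsch conjecture for polyhedra asserts that $\Delta(d,m)$ is polynomially bounded. The following lemma is a standard projective argument.

**Lemma 1** *A polytope $Q$ defined by $m$ inequalities in $\mathbb R^d$ satisfies $r(Q)\le\Delta(d,m)$.*

**Proof.** Assume that $Q=\{x:A'x\le b'\}$ is not a point, so that $C=\{(x,t):A'x\le b't\}$ is the cone over $Q$. Given an objective $\psi$ and a vertex $y$, choose $\gamma<\psi y$ so that no vertex has value in $[\gamma,\psi y)$.

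The section of $C$ by $\psi x-\gamma t=1$ is a pointed polyhedron defined by $m$ inequalities in a space of dimension $d$. Its graph is the subgraph of $Q$ induced by the vertices of value at least $\psi y$. A shortest path in this graph from $y$ to an optimal vertex is the required path. $\square$

## 3 Penalized Ascent

Let $0<\rho\le1$. We call the system $Ax\le b$ *$(\rho,M)$-local* if all slacks are at most 1 on $P$ and, at every vertex $y$, the set

$$R(y)=\{i:s_i(y)\le\rho\}$$

has at most $M$ elements. The first condition can always be met by scaling rows. For a vertex $y$ define

$$Q_y=\Big\{x:\ s_i(x)\ge0\ \ (i\in R(y)),\quad \sum_{i\in R(y)}s_i(x)\le M+1\Big\}.$$

The rows active at $y$ have rank $d$, so $Q_y$ is a polytope with $y$ as a vertex. It contains $P$, and its last constraint is never active on $P$.

Consider an edge path of $Q_y$ starting at $y$. A face of $Q_y$ meets $P$ in a face of $P$. The path is therefore an edge path of $P$ up to the point where it first leaves $P$. If it does leave, that point is a vertex of $P$, and the oracle returns a row outside $R(y)$ that is active there. We then say that the path is *cut short* by this row.

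Simply restarting gives no guarantee, because the walk might be cut short again and again while gaining almost nothing. Instead, we penalize the slack of each row that cuts it short. Until the objective improves appreciably, all penalized rows remain nearly active. The next lemma shows that only a few such rows can accumulate. Its determinant argument is of the kind used in volumetric cutting plane methods (Vaidya, 1996).

Throughout this section, let

$$K=\lceil4d\log_2(2d/\rho)\rceil .$$

**Lemma 2** *Let $s_1,\ldots,s_k$ be affine functions with values in $[0,1]$ on $P$. Suppose that for each $j$ there are points $y^j,z^j\in P$ with*

$$s_j(y^j)>\rho,\qquad s_j(z^j)=0,\qquad \sum_{i<j}s_i(y^j)\le\frac\rho3,\qquad \sum_{i<j}s_i(z^j)\le\frac\rho3 .$$

*Then $k<K$.*

**Proof.** Otherwise, truncate the sequence so that $k=K$. Write $s_i(x)=b_i-a^ix$ and $u^j=z^j-y^j$. The assumptions give

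$$|a^iu^j|\le1,\qquad |a^ju^j|>\rho,\qquad \sum_{i<j}|a^iu^j|\le 2\rho/3 .$$

Put $\kappa=\rho^2/(2K)$. For $0\le j\le K$ define the quadratic form

$$q_j(u)=\kappa\sum_{i=1}^K(a^iu)^2+\sum_{i\le j}(a^iu)^2 .$$

After factoring out the common kernel of the $a^i$, these forms are positive definite on a space of dimension at most $d$. Let $G_j$ be their matrices. We have

$$q_{j-1}(u^j)\le\frac{\rho^2}2+\frac{4\rho^2}9<(a^ju^j)^2 .$$

The Cauchy–Schwarz inequality gives $a^jG_{j-1}^{-1}(a^j)^T>1$, and hence

$$\det G_j=\big(1+a^jG_{j-1}^{-1}(a^j)^T\big)\det G_{j-1}>2\det G_{j-1}.$$

Since $G_K=(1+1/\kappa)G_0$, it follows that $2^K<(3K/\rho^2)^d$.

On the other hand, $t=K/d\ge4$ satisfies both $2^{t/2}\ge t$ and $2^{t/2}\ge4d^2/\rho^2$. Thus $2^t\ge4dK/\rho^2$, a contradiction. $\square$

The *gap* of a point is the optimal value of (P) minus the objective value of the point.

**Algorithm Penalty**

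**Given:** A $(\rho,M)$-local system, a vertex $\bar x$, an upper bound $g>0$ on its gap, and a positive integer $J$.

**Purpose:** Reach a vertex with gap at most $2^{-J}g$ along a safe path.

0. Let $\lambda=g/(2K)$.

1. Begin a *phase*. Let $x^0=\bar x$ and $F=\emptyset$.

2. Begin a *round*. Let $y=\bar x$ and $\psi(x)=cx-\lambda\sum_{i\in F}s_i(x)$. Choose a path in $Q_y$, safe for $\psi$, from $y$ to a maximizer of $\psi$ over $Q_y$.

3. Move $\bar x$ along this path using the oracle for problem STEP. At each vertex of $P$ reached, carry out the first of the following cases that applies, if any.

   (a) If $c\bar x\ge cx^0+\lambda\rho/3$, return to step 1.

   (b) If the path is cut short by a row, add that row to $F$ and return to step 2.

   (c) If the path has ended, halve $\lambda$. Stop if this is the $J$th halving. Otherwise return to step 1.

Step 2 involves only $M+1$ constraints, and any terminating simplex algorithm for explicit programs can supply its path.

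**Theorem 1** *On a $(\rho,M)$-local system, Algorithm Penalty stops after at most $7K^2J/\rho$ rounds at a vertex with gap at most $2^{-J}g$. Its path is safe for $c$. If shortest safe paths are chosen in step 2, it traverses at most $7K^2J\rho^{-1}\Delta(d,M+1)$ edges.*

**Proof.** We first show that $\psi(\bar x)\ge cx^0$ throughout a phase. Equality holds at its start. Every point on a safe path has $\psi$-value at least that of its first vertex. A row added to $F$ has zero slack, so adding it leaves $\psi(\bar x)$ unchanged. Therefore

$$0\le\lambda\sum_{i\in F}s_i(\bar x)\le c\bar x-cx^0.\tag{2}$$

In particular, $c\bar x\ge cx^0$ in every phase, and the entire path is safe for $c$.

Next we bound the number of rounds in a phase. Until case (a) occurs, (2) gives $\sum_{i\in F}s_i(\bar x)<\rho/3$. Apply Lemma 2 to the rows added in case (b), with $y^j$ and $z^j$ the first and last vertices of the corresponding rounds. It follows that $|F|<K$, so a phase has at most $K$ rounds.

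In case (c), the point $\bar x$ maximizes $\psi$ over $Q_y\supseteq P$. If $x^*$ is optimal for (P), then

$$cx^*-K\lambda\le\psi(x^*)\le\psi(\bar x)\le c\bar x .$$

The gap is thus at most $K\lambda$ just before $\lambda$ is halved. This proves the claimed accuracy. It also shows that the gap is at most $2K\lambda$ when a new value of $\lambda$ comes into use, as it is initially.

Each phase ending in case (a) gains at least $\lambda\rho/3$. There are consequently at most $6K/\rho+1\le7K/\rho$ phases for each of the $J$ values of $\lambda$. Lemma 1 bounds the number of edges in each round. $\square$

The accuracy required for exact optimization depends on the data. For the diameter, this dependence can be removed by walking from both ends.

**Theorem 2** *A polytope in $\mathbb R^d$ defined by a $(\rho,M)$-local system, with arbitrary real coefficients, has diameter*

$$O\big(d^3\rho^{-1}\log^4(2d/\rho)\big)\cdot\Delta(d,M+1).$$

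**Proof.** We move two vertices $p$ and $q$ until they coincide. After $j$ stages we shall have a sum $\ell_j$ of $j$ slacks such that

$$\ell_j(p),\ \ell_j(q)\le j\rho/(3K).\tag{3}$$

Initially $\ell_0=0$.

At the next stage, let $\psi$ be a perturbation of $-\ell_j$ that has a unique maximizer on $P$. Take it small enough to preserve all strict comparisons among the vertices of $Q_p$ and among those of $Q_q$. Choose shortest $\psi$-safe paths to maximizers from $p$ in $Q_p$ and from $q$ in $Q_q$. On each path, $\ell_j$ never exceeds its starting value.

If neither path is cut short, both end at the maximizer of $\psi$ on $P$, and we are finished. Otherwise, suppose that the path from $p$ is cut short at $p'$ by row $r$. Then $s_r(p)>\rho$ and $s_r(p')=0$. By (3), the rows found in this way satisfy Lemma 2, so $j+1<K$.

Move $p$ to $p'$ and put $\ell_{j+1}=\ell_j+s_r$. The minimum of $\ell_{j+1}$ on $P$ is at most $\ell_{j+1}(p')\le j\rho/(3K)$. Now move $q$ by Algorithm Penalty with objective $-\ell_{j+1}$, with $g=K$, and with $J=\lceil\log_2(3K^2/\rho)\rceil$. Its final gap is at most $\rho/(3K)$, which restores (3).

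There are at most $K$ stages, each using at most $(2+7K^2J/\rho)\Delta(d,M+1)$ edges. $\square$

Some dependence on $\rho$ is unavoidable, since every polygon is $(\rho,2)$-local for sufficiently small $\rho$.

## 4 Subtours

For a set $S$ of nodes of the complete graph on $n\ge3$ nodes, let $\delta(S)$ be the set of edges with exactly one end in $S$. The subtour polytope is

$$\mathrm{SEP}_n=\{x:\ 0\le x\le1,\quad x(\delta(v))=2\ \text{ for all }v,\quad x(\delta(S))\ge2\ \text{ for all }S\}.$$

Here and below, $S$ ranges over the nonempty proper subsets of the nodes.

We use the following theorem of Karger and Stein (1996). In a graph with nonnegative weights and positive minimum cut value, only $O(n^3)$ cuts have value at most $3/2$ times the minimum. The structure of near-minimum cuts has previously been used to approximate the value of the subtour relaxation quickly (Chekuri and Quanrud, 2017).

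**Theorem 3** *Let $P$ be a nonempty polytope defined by $0\le x\le1$, all constraints $x(\delta(S))\ge2$ on $n$ nodes, and rational side constraints of total encoding length at most $\sigma$, where $\sigma\ge n$. Then*

$$r(P)\le\sigma^{O(1)}\,\Delta\big(n^2,O(n^3+\sigma)\big)\le\sigma^{O(\log n)}.$$

*In particular, $\mathrm{SEP}_n$ and all of its faces have reach and diameter $n^{O(\log n)}$.*

**Proof.** Divide each cut constraint by $n^2$, and scale the other rows so that their slacks are at most 1 on $P$. Let $\rho=n^{-2}$.

At any $x\in P$ the minimum cut has value at least 2. A cut whose scaled slack is at most $\rho$ has value at most 3, so there are $O(n^3)$ such cuts. Counting all bounds and side constraints as well, the system is $(\rho,M)$-local with $M=O(n^3+\sigma)$.

The vertices have encoding length $\sigma^{O(1)}$. As explained in Section 2, we may assume that $c$ is a nonzero integer vector of length $\sigma^{O(1)}$. Every gap is then at most $g=\|c\|_1$, and every nonoptimal vertex has gap at least $2^{-\sigma^{O(1)}}$. Theorem 1 with $J=\sigma^{O(1)}$ therefore reaches an optimal vertex. The second inequality follows from (1). $\square$

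The reduction is effective, since near-minimum cuts can be listed in polynomial time (Nagamochi, Nishimura, and Ibaraki, 1997). A polynomial-time simplex algorithm for explicit programs could thus be inserted in step 2. The result would be a polynomial-time algorithm that solves the subtour relaxation by moving along its edges.

The asymmetric subtour polytope is covered as well. It consists of the nonnegative arc weights with indegree and outdegree 1 at every node and with $x(\delta^+(S))\ge1$, where $\delta^+(S)$ is the set of arcs leaving $S$.

The usual node splitting identifies it with a face of $\mathrm{SEP}_{2n}$. Replace each node $v$ by an edge $v^-v^+$ fixed at 1, replace each arc $uv$ by the edge $u^+v^-$, and fix all other edges at 0. A cut that separates no pair $v^-,v^+$ has twice the value of the corresponding directed cut. Moving a node to its partner's side never increases a cut, so all other cut constraints follow from these and the degree equations.

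We next show that a polynomial bound would have consequences for every linear program. The first step is a familiar normal form; see De Loera and Onn (2006) and Průša and Werner (2019).

**Lemma 3** *Let $E$ be a system of integer linear equations in $y\in\mathbb R^q$, of encoding length at most $\sigma\ge q$, and let $\omega>0$. There is a system $Z$ of $\sigma^{O(1)}$ equations, consisting of $z_0=\omega$ and equations of the forms*

$$z_i=z_j,\qquad z_i+z_j=z_k\qquad\text{(indices distinct)},$$

*with the following properties.*

1. *There is an affine bijection $y\mapsto z(y)$ between the solutions of $E$ and $Z$, with $z_i(y)=\omega2^{-3\sigma}y_i$ for $1\le i\le q$.*
2. *If a solution $y$ lies in $[0,2^\sigma]^q$, then all coordinates of $z(y)$ lie in $[0,\omega]$.*

**Proof.** Rearrange each equation so that both sides have nonnegative coefficients, and add 1 to both sides. One copy and one sum express that a variable is twice another. Repeated halving of $z_0$ therefore produces the constant $\omega2^{-3\sigma}$.

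Using the binary expansions of the coefficients, form $\omega2^{-3\sigma}$ times each side of each equation by doubling and adding. Then equate the two sides. Every new variable is an affine function of $y$. For $y\in[0,2^\sigma]^q$, each intermediate value is nonnegative and at most $\omega2^{-3\sigma}(2^\sigma+1)2^\sigma\le\omega$. $\square$

Our construction uses a directed form of the exclusive-or device from Hamiltonian circuit reductions (Garey, Johnson, and Tarjan, 1976). To *couple* two directed paths, create three nodes $w_1,w_2,w_3$. Route an arc of the first path through $w_1,w_2,w_3$, and route an arc of the second through $w_3,w_2,w_1$.

**Lemma 4** *Suppose the three nodes of a coupling have indegree and outdegree 1, and the directed cut constraints hold. Then the four arcs of the first path at these nodes have a common value $z$, and the four arcs of the second have value $1-z$.*

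**Proof.** Denote the values along the two paths by $e_0,\ldots,e_3$ and $f_0,\ldots,f_3$. The degree equations are

$$e_0+f_2=e_2+f_2=e_2+f_0=1,\qquad e_1+f_3=e_1+f_1=e_3+f_1=1 .$$

Thus $e_0=e_2$ and $e_1=e_3$. The cut constraint for $\{w_1,w_2\}$ gives $e_1+f_2\le1$, so $e_1\le e_0$. The constraint for $\{w_2,w_3\}$ gives $e_2+f_1\le1$, so $e_2\le e_1$. The conclusion follows. $\square$

The following theorem is a fractional counterpart of the theorem of Billera and Sarangarajan (1996) on faces of the traveling salesman polytope.

**Theorem 4** *Every nonempty polytope given by a rational system of encoding length $\sigma$ is affinely isomorphic to a face of $\mathrm{SEP}_n$ for some $n\le\sigma^{O(1)}$.*

**Proof.** Use slacks as coordinates, so that the polytope is the set of nonnegative solutions of a system $E$ of equations. Enlarge $\sigma$ polynomially so that these solutions are bounded by $2^\sigma$, and apply Lemma 3 with $\omega=1$.

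Introduce a complement for each variable by $z_k+\bar z_k=1$. The remaining equations can be written as $z_0=1$, $z_i+\bar z_j=1$, and $z_i+z_j+\bar z_k=1$. After renaming variables, the polytope is isomorphic to

$$\{z\ge0:\ Bz=\mathbf 1\},\tag{4}$$

where $B$ is a 0/1 matrix of polynomial size with no zero row or column.

Build a *necklace*: a cyclic sequence of nodes, each joined to the next by a bundle of directed paths. Each variable $j$ has a bundle of two paths, $\pi_j$ and $\bar\pi_j$. Each row $i$ has a bundle containing a path $\pi_{ij}$ for every $j$ with $B_{ij}=1$. Initially each path is a single arc. Couple every $\pi_{ij}$ with $\bar\pi_j$, placing the couplings on $\bar\pi_j$ one after another.

Consider a point of the asymmetric subtour polytope supported on this digraph. By Lemma 4, it is constant along each path. If $\pi_j$ has value $z_j$, then $\bar\pi_j$ has value $1-z_j$ and each $\pi_{ij}$ has value $z_j$. The outdegree equations of the row bundles give $Bz=\mathbf 1$.

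Conversely, a point of (4) defines arc values satisfying all degree equations. To verify the cut constraints, consider three cases.

- If $S$ contains some but not all necklace nodes, a bundle begins in $S$ and ends outside it. This bundle sends one unit out of $S$.
- If $S$ contains no necklace node, choose a node of $S$. The two paths through it carry one unit in total and end outside $S$.
- If $S$ contains every necklace node, choose a node outside $S$. The two paths through it carry one unit in total and begin in $S$.

Thus (4) is isomorphic to a face of an asymmetric subtour polytope, and node splitting completes the proof. $\square$

**Theorem 5** *The following statements are equivalent.*

1. *The reach of $\mathrm{SEP}_n$ is bounded by a polynomial in $n$.*
2. *The diameter of every pointed rational polyhedron is bounded by a fixed polynomial in the encoding length of its defining system.*

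*Both follow from the polynomial Hirsch conjecture for polyhedra.*

**Proof.** Assume statement 2. In the proof of Theorem 3, every $Q_y$ and every objective $\psi$ has encoding length polynomial in $n$. The number $\gamma$ in Lemma 1 can be chosen of polynomial length as well. Applying statement 2 to the section constructed in that lemma gives a polynomial bound for each round, and statement 1 follows.

Assume statement 1, and let $\Pi=\{x:A'x\le b'\}$ be pointed and rational. Intersect the cone $\{(x,t):A'x\le b't,\ t\ge0\}$ with the hyperplane on which its slacks, including $t$, sum to 1. The result is a polytope $Q$ whose vertices with $t>0$ induce the graph of $\Pi$.

Perturb the objective $t$ slightly so that it has a unique maximizer on $Q$. Safe paths from vertices with $t>0$ stay among such vertices, so the diameter of $\Pi$ is at most $2r(Q)$. By Theorem 4, $r(Q)\le r(\mathrm{SEP}_n)$ for some $n$ polynomial in the encoding length of $\Pi$. This proves statement 2.

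Finally, the polynomial Hirsch conjecture for polyhedra implies statement 2 directly. $\square$

## 5 Directed Cuts

Theorem 3 does not require degree equations in the undirected case. In the directed case they are essential. Removing them leaves

$$\mathrm{DCUT}_n=\{x:\ 0\le x\le1,\quad x(\delta^+(S))\ge1\ \text{ for all }S\},$$

the standard relaxation of the minimum strongly connected spanning subgraph problem.

Carstensen (1983a) discovered that a parametric minimum $s$–$t$ cut can have exponentially many breakpoints. We include a short construction with the bound on encoding length that we need.

**Lemma 5** *For each $k\ge1$ there is an acyclic network $H$ with $2k+2$ nodes, source $s$, and sink $t$, whose capacities are affine functions of a parameter $\mu$ with integer coefficients of $O(k^2)$ bits. The capacities are all nonnegative exactly when $0\le\mu\le2^k$. The minimum $s$–$t$ cut value $\phi(\mu)$ has at least $2^k-1$ breakpoints in the interior of this interval.*

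**Proof.** The other nodes are $p_i$ and $q_i$ for $1\le i\le k$. Let $w_i=2^{(k+4)(k-i)}$. The arcs of *level $i$* are as follows.

| Arcs | Capacity |
|---|---|
| $s\to p_i$ | $w_i\mu$ |
| $s\to q_i$ | $w_i(2^k-\mu)$ |
| $q_j\to p_i$ and $p_j\to q_i$, for $j<i$ | $w_i2^{k-j}$ |
| $p_i\to t$ and $q_i\to t$ | $w_i(2^k-2^{k-i})$ |

Let $\mu=\frac12+\sum_i\beta_i2^{k-i}$ with $\beta\in\{0,1\}^k$. We claim that the unique minimum cut has source side

$$X_\beta=\{s\}\cup\{p_i:\beta_i=1\}\cup\{q_i:\beta_i=0\}.$$

Let $X$ be another source side, and let $i$ be the first level at which it differs from $X_\beta$. Earlier levels contribute equally to the two cuts. At level $i$, the cost of excluding $p_i$ minus the cost of including it is

$$w_i\Big(\mu-\sum_{j<i}\beta_j2^{k-j}-2^{k-i}\Big).$$

This is at least $w_i/2$ if $\beta_i=1$, and at most $-w_i/2$ if $\beta_i=0$. The corresponding difference for $q_i$ is its negative. Hence $X$ costs at least $w_i/2$ more than $X_\beta$ at level $i$.

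All later arcs together have capacity at most $6\cdot2^k\sum_{j>i}w_j<w_i/2$, which proves the claim. Thus $2^k$ different cuts are uniquely optimal at suitable values of $\mu$, and $\phi$ has at least $2^k$ linear pieces. $\square$

**Theorem 6** *There is a constant $\varepsilon>0$ such that, for infinitely many $n$, the polytope $\mathrm{DCUT}_n$ has a two-dimensional face with at least $2^{n^\varepsilon}$ vertices. For some starting vertex and some objective of polynomial encoding length, every safe path to an optimum has $\Omega(2^{n^\varepsilon})$ edges.*

**Proof.** Let $E$ express the capacities of $H$ in terms of $\mu$. Convert it to the form (4) and construct its necklace, as in Theorem 4. The points of (4) are parametrized by $\mu\in[0,2^k]$. Each arc $a$ of $H$ has a variable $z_a$ equal to $\eta$ times its capacity, where $\eta=2^{-3\sigma}$ and $\eta\phi(\mu)<1$.

Insert the sink $t$ as an additional necklace node, whose outgoing bundle is a single arc fixed at 1. Add the remaining nodes and arcs of $H$, together with the following.

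- An arc $t\to v$, fixed at 1, for every node $v\ne t$ of $H$.
- An arc $v\to s$, fixed at 1, for every node $v\ne s,t$ of $H$.
- An arc $s\to t$, whose value we call $h$.
- For every arc $a$ of $H$, a path from $t$ to $s$, coupled first with the necklace path $\pi_a$ and then with the arc $a$ itself.

Require indegree and outdegree 1 at all coupling nodes, and outdegree 1 at all necklace nodes other than $t$. Fix all absent arcs at 0. These conditions define a face of $\mathrm{DCUT}_n$ with $n=k^{O(1)}$. By Lemma 4, the subdivided arc $a$ has value $z_a$, and every coordinate on the face is an affine function of $(\mu,h)$.

It remains to determine which pairs in $[0,2^k]\times[0,1]$ are feasible. Let $N$ be the set of necklace nodes. If $S$ splits $N$, a bundle sends one unit out of $S$.

Every node outside $N$ can receive a unit flow from $N$. A node of $H$ uses its arc from $t$. A coupling node uses the initial parts of its two paths, with an arc from $t$ prefixed if necessary. Thus all constraints with $N\subseteq S$ hold.

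Similarly, every node outside $N\cup\{s\}$ can send a unit flow to $N\cup\{s\}$, using the final parts of the paths and the arcs into $s$. Thus all constraints with $S$ disjoint from $N\cup\{s\}$ hold.

The remaining sets contain $s$ and avoid $N$. If $X$ is the set of nodes of $H$ in $S$, then

$$x(\delta^+(S))\ge h+\sum_{a\in\delta_H^+(X)}z_a .$$

Equality holds when $S$ consists of $X$ and the coupling nodes on the arcs of $H$ with tails in $X$. The face is therefore isomorphic to

$$\{(\mu,h):\ 0\le\mu\le2^k,\quad 1-\eta\phi(\mu)\le h\le1\}.$$

By Lemma 5, this polygon has at least $2^k-1$ vertices. A polygon with $V$ vertices has diameter $\lfloor V/2\rfloor$, so the last assertion follows from the observations in Section 2. $\square$

## 6 Cycles

The cycle relaxation $\mathrm{CYC}(G)$ of the maximum cut problem on a simple graph $G$ is defined by $0\le x\le1$ and

$$\sum_{e\in F}(1-x_e)+\sum_{e\in C\setminus F}x_e\ge1\tag{5}$$

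for every cycle $C$ and every $F\subseteq C$ of odd size. Its separation problem is solvable in polynomial time (Barahona and Mahjoub, 1986).

Only chordless cycles need be checked, since the inequality for a cycle with a chord is the sum of two inequalities for shorter cycles. Also, (5) holds whenever three edges of $C$ have values in $[1/3,2/3]$. On a triangle, (5) consists of the triangle inequalities and the requirement that the perimeter be at most 2.

We use the following result of Carstensen (1983b) and Mulmuley and Shah (2001). For infinitely many $\nu$, there is an acyclic digraph on $\nu$ nodes with arc lengths $\alpha_e+\beta_e\mu$ whose shortest $s$–$t$ distance $\phi(\mu)$ has $\nu^{\Omega(\log\nu)}$ breakpoints. The coefficients may be taken to be integers of encoding length polynomial in $\nu$.

**Theorem 7** *For infinitely many $n$, there is a graph $G$ on $n$ nodes such that $\mathrm{CYC}(G)$ has a two-dimensional face with $n^{\Omega(\log n)}$ vertices. For some starting vertex and some objective of polynomial encoding length, every safe path to an optimum has $n^{\Omega(\log n)}$ edges.*

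**Proof.** We first find a plane section with many vertices, and then turn the section into a face.

By subdividing arcs, assume that the digraph above is layered, that its underlying graph is simple, and that each directed $s$–$t$ path has $L\ge2$ arcs. Choose positive integers $\Lambda$ and $W$ of polynomial length such that all breakpoints lie in $(-\Lambda,\Lambda)$ and $|\alpha_e+\beta_e\mu|\le W$ on this interval. Put $T=3LW$.

Let $H$ be the underlying undirected graph with an additional edge $st$. Give $st$ a free value $h$, and give each other edge the value

$$y_e=T+\alpha_e+\beta_e\mu .$$

Consider the open rectangle $U=\{(\mu,h):|\mu|<\Lambda,\ T<h<2LT\}$. On $U$, no edge other than $st$ is longer than two other edges together. An $s$–$t$ path that uses an arc backwards has at least $L+2$ edges, and it is longer than every forward path because $(L+2)(T-W)>L(T+W)$. On $U$, the inequalities (5) for $H$ with $|F|=1$, which are homogeneous, therefore reduce to

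$$h\le LT+\phi(\mu).\tag{6}$$

The graph of the right-hand side over $(-\Lambda,\Lambda)$ lies in $U$.

Apply Lemma 3 with $\omega=1/3$ to the equations for the $y_e$, using $\mu+\Lambda$ and $h$ as the other variables. With a suitable $\sigma=\nu^{O(1)}$, we obtain a system $Z$ whose solutions are parametrized by $(\mu,h)$ and whose variables lie in $[0,1/3]$ on $U$. We enforce $Z$ with two devices.

To *pin* an edge $wv$, add three nodes and complete a $K_5$ on these five nodes. Require $x_{ab}=x_{wa}+x_{wb}$ for its edges $ab$ avoiding $w$, and require perimeter 2 on its triangles avoiding $w$. Any three of the four edges at $w$ then sum to 1. Thus the edges at $w$ have value $1/3$, and the others have value $2/3$.

To *link* disjoint edges $uv$ and $u'v'$, add pinned edges $uu'$ and $vv'$ and an edge $uv'$. Require

$$x_{uv'}=x_{uv}+x_{vv'}=x_{uu'}+x_{u'v'} .$$

This forces $x_{uv}=x_{u'v'}$.

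Begin with disjoint *components*: the graph $H$, one edge for each variable of $Z$, and one triangle for each sum equation of $Z$. In each such triangle, require one side to equal the sum of the other two. Pin the edge representing $z_0$.

We must equate each edge of $H$, and each side of these triangles, with its variable. We must also enforce the equations $z_i=z_j$. Each requirement concerns edges in different components. To enforce it, create a new component consisting of one edge and link it to both. Any two components are then joined by at most one link.

The resulting graph $G$ has $n=\nu^{O(1)}$ nodes. All imposed equations are instances of equality in (5), so they define a face. Their solutions form a plane parametrized by $(\mu,h)$.

Fix $(\mu,h)\in U$. All coordinates lie in $[0,1]$, and we check the chordless cycles.

- A cycle through a node created by a pin is a triangle of its $K_5$, and satisfies (5).
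- A cycle containing at least three link edges satisfies (5), because those edges have values in $[1/3,2/3]$.
- Any other cycle that leaves a component contains exactly two link edges, both from the same link. Their ends include a triangle of that link, so the cycle is that triangle. Its values are $z$, $1/3$, and $z+1/3$ with $0\le z\le1/3$, and these satisfy (5).
- The triangles representing sums satisfy (5).

Only cycles within $H$ remain. Their edge values are a common positive multiple of the values assigned above, and are at most $1/3$. Their inequalities with $|F|\ge3$ therefore hold, and those with $|F|=1$ amount to (6).

Within $U$, the face thus coincides with the region (6). Every breakpoint of $\phi$ gives a vertex of the face, and the conclusion follows as in Theorem 6. $\square$

## 7 Conclusions

An efficient oracle does not by itself make a combinatorial linear program suitable for the simplex algorithm. On the directed cut and cycle relaxations, the worst-case number of pivots is superpolynomial however degeneracy is resolved. On the subtour polytope, few constraints are nearly active at any one vertex, and this suffices for safe paths of quasi-polynomial length. Making that length polynomial is equivalent to the weakly polynomial Hirsch conjecture for polyhedra.

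Several questions remain. The foremost is whether Theorem 3 holds for strictly monotone paths. Our argument depends on the penalty terms, and a path that improves the penalized objective need not improve the original one at each step. It is also open whether the reach of the cycle relaxation is quasi-polynomial or larger. Finally, Theorems 6 and 7 concern faces and safe paths. They do not exclude short unrestricted paths on the full polytopes.
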